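\documentclass[aps,prb,amsmath,amssymb,amsfonts,floatfix]{revtex4}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\pplus}{\psi_{+}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\sO}{{\mathcal O}^*}
\newcommand{\mO}{{\mathcal O}}
\newcommand{\poly}{{\rm poly}}

\begin{document}

\title{A Short Proof for the Short Path Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hastings proved that on any instance of weighted MAX-E$D$-LIN2 whose optimum is unique up to symmetry, either the short path algorithm outperforms Grover search or the instance has many low energy states. We give a short, elementary proof of this theorem, for the same algorithm and with the same runtime exponent. The proof needs no perturbation theory and no localization of wavefunctions. The speedup comes from iterating the eigenvalue equation finitely many times. The low energy states come from multiplying an eigenvector by an exponential of the transverse field, which turns a bound on a high moment of the field into a bound on its mean. The constants are explicit, and one hypothesis of the theorem turns out to be unnecessary.
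\end{abstract}
\maketitle

\section{Introduction}
Grover search\cite{grover} finds the ground state of a classical Hamiltonian $H_Z$ on $N$ spins in time $\sO(2^{N/2})$, where $\sO$ hides factors polynomial in $N$. Provable improvements on this bound are rare. The adiabatic algorithm\cite{farhi}, for instance, can be defeated by extremely small gaps\cite{akr}. Hastings' short path algorithm\cite{hastings} does give an improvement, provided that $H_Z$ does not have too many low energy states. It works by measuring the energy of
\be
H_1=H_Z-V, \qquad V=B(X/N)^K, \qquad X=\sum_i X_i,
\ee
in the uniform superposition $\pplus=|+\rangle^{\otimes N}$. Here $X_i,Z_i$ denote the Pauli matrices on qubit $i$.

The analysis in Ref.~\onlinecite{hastings} has two long parts. The first expands the ground state of $H_1$ in a Brillouin-Wigner series, proves convergence by locating the poles of a resolvent, and estimates the terms using a random walk conditioned not to return. The second reduces to a one-dimensional hopping problem in order to confine an eigenvector to a narrow window of eigenvalues of $X$. The only other proof that we know of is in the sequel\cite{weaker}, which allows degenerate ground states. It avoids the conditioning by modifying the series, but it keeps both the perturbation theory and the localization.

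Later work has changed the algorithm. Dalzell, Pancotti, Campbell, and Brand\~ao\cite{dalzell} apply a nonlinear function to $H_Z$ rather than to $X$, and they point out that this spares them the comparison of $\langle (X/N)^K\rangle$ with $\langle X/N\rangle^K$. Their approach has been extended to other Markov chains\cite{generalized}, dequantized by Le Gall and Tamaki\cite{legall}, and strengthened by Ozgul and Chakrabarti\cite{tilted}. These papers prove different statements, which do not bound the runtime of the original algorithm. Here we return to the original theorem and show that both long parts of its proof can be avoided. In particular, the comparison just mentioned reduces to a scalar inequality.

\subsection{Problem Definition}
The setting is that of Ref.~\onlinecite{hastings}. Let $N\geq 2$ and
\be
H_Z=\sum_{|A|=D} J_A Z_A, \qquad Z_A=\prod_{i\in A} Z_i,
\ee
where $A$ ranges over sets of $D$ qubits. The $J_A$ are integers, and $J_{tot}=\sum_A |J_A|=\mO(N^\beta)$ for a fixed $\beta$. Write $E_u$ for the energy of the computational basis state $|u\rangle$, and $W(E)$ for the number of $u$ with $E_u=E$. We are given the least energy $E_0$ and must find a $u$ that attains it. The \emph{degeneracy assumption}, in force throughout, is that $W(E_0)=1$ for odd $D$ and $W(E_0)=2$ for even $D$. In the even case the two minimizers differ by a flip of all spins.

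Since $H_Z$ is traceless and nonzero, $-J_{tot}\leq E_0<0$. Fix a minimizer $u_0$, and let $E_0+\Delta$ be the least energy above $E_0$. Flipping a uniformly random spin reverses each $Z_A$ with probability $D/N$. So, if such a flip takes $u$ to $u'$, then
\be
\label{flip}
\expec[E_{u'}]=(1-2D/N)E_u\leq E_u+2D|E_0|/N.
\ee
No single flip takes $u_0$ to another minimizer, and energies are integers. Hence
\be
\label{Delta}
1\leq \Delta\leq 2D|E_0|/N.
\ee

\subsection{Main Results}
We take $K$ to be a positive odd integer, which may depend on $N$, and $B=b|E_0|$ with $0\leq b<1$. Logarithms are to base $2$. A distribution $p$ on basis states has entropy $S(p)=-\sum_u p(u)\log p(u)$ and mean energy $\sum_u p(u)E_u$.

The two theorems below are Theorems 1 and 2 of Ref.~\onlinecite{hastings}, with the constants made explicit. The first concerns logarithmic $K$. In it, $c\geq 1$ is any constant such that $4J_{tot}\leq N^c$.

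\begin{theorem}
\label{mainlog}
Let $C>0$ and let $K$ be the least odd integer exceeding $C\log N$. Then one or both of the following are true.
\begin{itemize}
\item[1.] The short path algorithm outputs a ground state in expected time
$$\sO\Bigl(2^{N/2}\exp\Bigl[-\frac{bN}{2CD\log N}\Bigr]\Bigr).$$
\item[2.] Some distribution $p$ has $S(p)\geq N(1-c/C)$ and mean energy at most $E_0+R$, where
$$R=b|E_0|+100\,\frac{J_{tot}}{N^2}C^2D^2(\log N)^2.$$
Moreover, for every $\eta>0$ there is an energy $E\leq E_0+(1+\eta)R$ with
$$\log W(E)\geq N-\frac{1+\eta}{\eta}\Bigl(\frac{cN}{C}+\mO(\log N)\Bigr).$$
\end{itemize}
\end{theorem}

For general $K$ we need more notation. Let $h$ be the binary entropy function, and define an increasing bijection $\tau$ of $[0,1]$ by
\be
\tau(h(q))=2\sqrt{q(1-q)}.
\ee
For $B>0$, put
\be
X_{min}=N(4B)^{-1/K}, \qquad \epsilon=\frac{J_{tot}K^2D^2}{X_{min}^2}, \qquad F(S)=E_0+12\epsilon+20B\,\tau(S/N)^K.
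\ee
For $E\leq F(N)$, let $F^{-1}(E)$ be the least $S\in[0,N]$ with $F(S)\geq E$.

\begin{theorem}
\label{mainconst}
Let $K\geq 3$ be odd. Then one or both of the following are true.
\begin{itemize}
\item[1.] The short path algorithm outputs a ground state in expected time
$$\sO\Bigl(2^{N/2}\exp\Bigl[-\frac{bN}{2DK}\Bigr]\Bigr).$$
\item[2.] There are $X_0\in[X_{min},N]$ and a distribution $p$ with $S(p)\geq N\tau^{-1}(X_0/N)$ and mean energy at most
$$E_0+6\epsilon+6B(X_0/N)^K.$$
Moreover, there is an energy $E$ with $E_0<E\leq F(N)$ and $\log W(E)\geq F^{-1}(E)-\mO(\log N)$.
\end{itemize}
\end{theorem}

This is slightly stronger than the original statement. That statement also assumes $K>\beta$, and it has $X_0-X_{min}/K$ in place of $X_0$ in the entropy bound and $X_0+X_{min}/K$ in the energy bound.

\subsection{Outline}
Section \ref{alg} recalls the algorithm. The proof then splits according to whether some low energy eigenvector of $H_1$ has $\langle V\rangle\geq\Delta/4$.

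Section \ref{good} treats the case that none does. Every such eigenvector then has most of its weight on the ground state of $H_Z$, so there is only one of them. This single observation controls the gap, the energy shift, and the final measurement. The overlap with $\pplus$ follows from the eigenvalue equation. To evaluate the resulting bound we keep Hastings' idea of applying Jensen's inequality along a random walk.

Section \ref{bad} treats the other case. We multiply the eigenvector by an exponential of $X$, which we call tilting it. A tilt is also the first step of the localization in Ref.~\onlinecite{hastings}. The new point is that a tilt of the right strength already has large $\langle X\rangle$ and low energy, so no further step is needed. As in Ref.~\onlinecite{hastings}, a log-Sobolev inequality converts $\langle X\rangle$ into entropy; we include its proof. Section \ref{final} deduces the two theorems.

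\section{The Short Path Algorithm}
\label{alg}
The short path algorithm is amplitude amplification applied to Algorithm \ref{spa}. This is the final, single measurement form given as Algorithm 3 of Ref.~\onlinecite{hastings}. We set $\delta=N^{-2}$.

\begin{algorithm}
\caption{One round of the short path algorithm}
\label{spa}
\begin{itemize}
\item[{\bf 1.}] Start from $\pplus$.
\item[{\bf 2.}] Estimate the energy of $H_1$ by phase estimation, with error less than $\delta/2$. Fail if the estimate exceeds $E_0+\delta/2$.
\item[{\bf 3.}] Measure all the $Z_i$. Succeed if the outcome $u$ has $E_u=E_0$.
\end{itemize}
\end{algorithm}

Remark: Ref.~\onlinecite{hastings} places the cutoff of step 2 above the ground state energy of $H_1$ by half of an inverse polynomial lower bound on the gap. Whenever we claim a speedup, lemma \ref{gap} gives a gap of at least $\delta$, and both cutoffs select exactly the ground state of $H_1$.

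We use two standard facts about quantum subroutines. First, step 2 can be done in time $\poly(N)$ with error probability $2^{-10N}$. Indeed, $H_Z$ and $V$ are diagonal in the computational and Hadamard bases respectively, with efficiently computable entries of size at most $J_{tot}$. So $e^{-itH_1}$ can be implemented to error $\xi$ in time $\poly(N,t,\log(1/\xi))$\cite{lowchuang}, and phase estimation\cite{ksv} applies. Second, if one round succeeds with probability $P$, then amplitude amplification succeeds after an expected $\mO(P^{-1/2})$ uses of the round and its inverse, whether or not $P$ is known\cite{bhmt}.

For even $D$, the operator $\prod_i X_i$ commutes with $H_Z$ and $X$ and fixes $\pplus$, so we work in its $+1$ eigenspace. For odd $D$ we work in the whole space. Either way, $H_Z$ has a unique ground state $|0\rangle$ in our space, and its other eigenvalues are at least $E_0+\Delta$. The state $|0\rangle$ is either $|u_0\rangle$ or the equal superposition of $|u_0\rangle$ and its global flip.

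We call a unit eigenvector of $H_1$ in this space \emph{low} if its eigenvalue is at most $E_0+\delta$.

\section{Gap, Energy Shift, and Overlap}
\label{good}
Throughout this section, suppose that every low eigenvector has $\langle V\rangle<\Delta/4$. Let $\psi$ be a normalized ground state of $H_1$, with eigenvalue $\lambda$. The entries of $V$ in the computational basis are nonnegative, so replacing the amplitudes $\psi(u)$ by their absolute values cannot raise the energy. We therefore take $\psi(u)\geq 0$.

\begin{lemma}
\label{gap}
We have $E_0-\Delta/4\leq\lambda\leq E_0$ and $\psi(u_0)\geq 1/2$. Every eigenvector of $H_1$ orthogonal to $\psi$ has eigenvalue greater than $E_0+\delta$.
\end{lemma}
\begin{proof}
Since $\lambda\leq\langle 0|H_1|0\rangle\leq E_0$, the vector $\psi$ is low. Thus $\lambda\geq E_0-\langle\psi|V|\psi\rangle\geq E_0-\Delta/4$. Any low eigenvector $\Psi$ satisfies
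$$\Delta\bigl(1-|\langle 0|\Psi\rangle|^2\bigr)\leq\langle\Psi|H_Z|\Psi\rangle-E_0\leq\delta+\langle\Psi|V|\Psi\rangle<\Delta/2,$$
because $\delta\leq 1/4\leq\Delta/4$. So $|\langle 0|\Psi\rangle|^2>1/2$. This cannot hold for two orthogonal unit vectors, and for $\Psi=\psi$ it gives $\psi(u_0)\geq 1/2$.
\end{proof}

\begin{lemma}
\label{overlap}
Let $\alpha=bN/(2DK)$. Then $\langle\pplus|\psi\rangle\geq 2^{-N/2}e^{\alpha}/\poly(N)$.
\end{lemma}
\begin{proof}
Put $\omega=2DK|E_0|/N$, so that $\alpha=B/\omega$. By lemma \ref{gap} and Eq.~(\ref{Delta}), $\lambda\geq E_0-\omega$. Hence, entry by entry,
$$V\psi=(H_Z-\lambda)\psi\leq(H_Z-E_0+\omega)\psi.$$
That is, $\psi\geq M\psi$, where $M=(H_Z-E_0+\omega)^{-1}V$ has nonnegative entries. Iterating, for every integer $t\geq 0$,
\be
\label{iterate}
\psi\geq M^t\psi\geq\tfrac12 M^t|u_0\rangle.
\ee

Now $(X/N)^K$ is the transition matrix of the walk $u_0,u_1,\ldots$ that makes $K$ random spin flips per step. By Eq.~(\ref{flip}), $\expec[E_{u_m}]\leq E_0+m\omega$. Sum the entries of Eq.~(\ref{iterate}), and apply Jensen's inequality to $1/(y_1\cdots y_t)=\exp(-\sum_m\ln y_m)$, which is convex for positive $y_m$. This gives
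$$\sum_u\psi(u)\geq\frac12\,\expec\Bigl[\prod_{m=1}^t\frac{B}{E_{u_m}-E_0+\omega}\Bigr]\geq\frac12\prod_{m=1}^t\frac{B}{(m+1)\omega}=\frac{\alpha^t}{2\,(t+1)!}.$$
The left side is $2^{N/2}\langle\pplus|\psi\rangle$. For $t=\lfloor\alpha\rfloor\leq N$, the right side is at least $e^\alpha/\poly(N)$ by Stirling's formula.
\end{proof}

\begin{theorem}
\label{thmgood}
If every low eigenvector has $\langle V\rangle<\Delta/4$, then the algorithm outputs a ground state in expected time $\sO(2^{N/2}\exp[-bN/(2DK)])$.
\end{theorem}
\begin{proof}
By lemma \ref{gap}, passing step 2 projects onto $\psi$, up to an error negligible compared with $2^{-N/2}$. Step 3 then returns $u_0$ with probability at least $1/4$. So a round succeeds with probability $\Omega(\langle\pplus|\psi\rangle^2)$. Apply lemma \ref{overlap} and amplitude amplification.
\end{proof}

\section{Tilted Eigenvectors and Entropy}
\label{bad}
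Throughout this section, suppose instead that some low eigenvector $\Psi$ has $\langle\Psi|V|\Psi\rangle\geq\Delta/4$. Then $B\geq\Delta/4\geq 1/4$, so $X_{min}\leq N$ and $\epsilon\geq\delta$.

\subsection{Tilting in $X$}
A lower bound on $\langle(X/N)^K\rangle$ does not give the corresponding bound on $\langle X/N\rangle^K$, since the moment may come from a small part of the state. Tilting magnifies that part. Let $\kappa=K/X_{min}$, so that $\epsilon=J_{tot}(\kappa D)^2$. For $n=0,1,2,\ldots$ define
\be
\Psi_n=\frac{e^{n\kappa X/2}\Psi}{|e^{n\kappa X/2}\Psi|}.
\ee
Write $\langle\cdot\rangle_n$ for expectation values in $\Psi_n$, and $v_n=\langle V\rangle_n$.

\begin{lemma}
\label{tilt}
For every $n\geq 0$:
\begin{itemize}
\item[1.] If $v_n\geq 1/4$, then $\langle X\rangle_{n+1}\geq N(v_n/B)^{1/K}\geq X_{min}$.
\item[2.] If $\kappa D\leq 1$, then $\langle H_Z\rangle_n\leq E_0+v_n+e^n\epsilon$.
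\end{itemize}
\end{lemma}
\begin{proof}
For item 1, let $a=N(v_n/B)^{1/K}$. Then $\langle(X/a)^K\rangle_n=1$. Also $a\geq X_{min}$, so $\kappa a\geq K$. For every real $s$,
\be
\label{scalar}
(1+s)^K-1\leq e^{Ks}-1\leq Ks\,e^{Ks}\leq Ks\,e^{\kappa as}.
\ee
The first step uses $1+s\leq e^s$ and that $K$ is odd. The second uses $1-e^{-y}\leq y$. The third holds for both signs of $s$. Substitute $s=X/a-1$ and take the expectation value in $\Psi_n$. The left side vanishes, leaving
$$0\leq\langle(X-a)e^{\kappa X}\rangle_n.$$
This is a positive multiple of $\langle X\rangle_{n+1}-a$.

For item 2, let $T=e^{n\kappa X/2}$ and $X_A=\sum_{i\in A}X_i$. Since $T$ commutes with $V$, the state $\Psi_n$ is an eigenvector of $TH_ZT^{-1}-V$, with eigenvalue at most $E_0+\delta\leq E_0+\epsilon$. Since $Z_A$ anticommutes with $X_A$ and commutes with $X-X_A$, we have $TZ_AT^{-1}=e^{n\kappa X_A}Z_A$. The Hermitian part of this operator is $\cosh(n\kappa X_A)Z_A$, which differs from $Z_A$ by at most $\cosh(n\kappa D)-1$ in norm. Therefore
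$$E_0+\epsilon\geq{\rm Re}\,\langle TH_ZT^{-1}\rangle_n-v_n\geq\langle H_Z\rangle_n-J_{tot}\bigl(\cosh(n\kappa D)-1\bigr)-v_n.$$
For $\kappa D\leq 1$, comparing power series gives $\cosh(n\kappa D)-1\leq(\kappa D)^2(e^n-1)$, and item 2 follows.
\end{proof}

Remark: conjugating by an exponential is the method of Combes and Thomas\cite{combes}. It is well known that the Hermitian part changes only at second order; see Ref.~\onlinecite{janas}, and compare item 2 of Lemma 8 in Ref.~\onlinecite{hastings}.

\subsection{Log-Sobolev Inequality}
Eq.~(\ref{lsieq}) below is due to Samorodnitsky\cite{sam}. We prove it by the usual tensorization argument\cite{polysam}, which is also indicated in Ref.~\onlinecite{hastings}. A similar derivative computation appears in Ref.~\onlinecite{beigi}.

\begin{lemma}
\label{lsi}
The function $\tau$ is concave, $\tau^2$ is convex, and $\tau'(1)=\ln 2$. If $\phi$ is a unit vector and $p(u)=|\phi(u)|^2$, then
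\be
\label{lsieq}
\langle\phi|X|\phi\rangle\leq N\tau(S(p)/N).
\ee
\end{lemma}
\begin{proof}
Let $q=1/(1+e^{2z})$ and $\sigma=h(q)$. As $\sigma$ increases from $0$ to $1$, $z$ decreases from $\infty$ to $0$. We have $\tau=1/\cosh z$, $d\tau/dq=2\sinh z$, and $d\sigma/dq=2z/\ln 2$. So
$$\frac{d\tau}{d\sigma}=\ln 2\,\frac{\sinh z}{z},\qquad\frac{d(\tau^2)}{d\sigma}=2\ln 2\,\frac{\tanh z}{z}.$$
The first expression increases with $z$ and the second decreases, which proves the claims about $\tau$.

Draw a string $x=(x_1,\ldots,x_N)$ from $p$, and let $q_i$ be the conditional probability that $x_i=1$ given all the other bits. Pairing the strings that differ only in bit $i$ shows that
$$\langle\phi|X_i|\phi\rangle\leq\expec\bigl[2\sqrt{q_i(1-q_i)}\bigr]=\expec[\tau(h(q_i))].$$
Conditioning reduces entropy, so $\sum_i\expec[h(q_i)]\leq\sum_i S(x_i|x_1,\ldots,x_{i-1})=S(p)$. Now average over $i$ and use that $\tau$ is concave and increasing.
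\end{proof}

\subsection{Distributions with High Entropy and Low Energy}
\begin{theorem}
\label{thmbad}
Suppose that some low eigenvector has $\langle V\rangle\geq\Delta/4$. Then:
\begin{itemize}
\item[1.] Some distribution $p$ has $\tau(S(p)/N)\geq X_{min}/N$ and mean energy at most $E_0+B+e\epsilon$.
\item[2.] Some distribution $p$ has $v\equiv B\,\tau(S(p)/N)^K\geq\Delta/4$ and mean energy at most $E_0+6(v+\epsilon)$.
\end{itemize}
\end{theorem}
\begin{proof}
If $\kappa D>1$, then $\epsilon>J_{tot}\geq|E_0|$. The uniform distribution, with entropy $N$ and mean energy $0$, then satisfies both items. So let $\kappa D\leq 1$.

For item 1, take $p=|\Psi_1|^2$ and apply lemmas \ref{tilt} and \ref{lsi}, using $v_0\geq 1/4$ and $v_1\leq B$.

For item 2, choose $n\geq 0$ to maximize $e^{-n}(v_n+\epsilon)$. A maximum exists because this sequence starts positive and tends to zero. Comparing $n$ with $0$ and with $n+1$ gives
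$$v_n\geq v_0\geq\Delta/4,\qquad e^n\epsilon\leq v_n+\epsilon,\qquad v_{n+1}\leq e(v_n+\epsilon).$$
Take $p=|\Psi_{n+1}|^2$. By item 1 of lemma \ref{tilt} and Eq.~(\ref{lsieq}), $v\geq v_n$. By item 2 of lemma \ref{tilt}, the mean energy is at most
$$E_0+v_{n+1}+e^{n+1}\epsilon\leq E_0+2e(v_n+\epsilon)\leq E_0+6(v+\epsilon),$$
as claimed.
\end{proof}

\section{Proof of Theorems \ref{mainlog} and \ref{mainconst}}
\label{final}
If every low eigenvector has $\langle V\rangle<\Delta/4$, as is automatic for $b=0$, then theorem \ref{thmgood} gives item 1 of both theorems. Otherwise theorem \ref{thmbad} applies, and we derive item 2 of each.

To pass from entropy to $W$, draw $u$ from any distribution $p$. The energy $E_u$ takes at most $2J_{tot}+1$ values, and given $E_u$ there are $W(E_u)$ possibilities for $u$. By the chain rule for entropy,
\be
\label{count}
\expec[\log W(E_u)]\geq S(p)-L,\qquad L=\log(2J_{tot}+1)=\mO(\log N).
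\ee

\begin{proof}[Proof of item 2 of theorem \ref{mainlog}]
If $C\leq c$, let $p$ be the point mass at $u_0$. If $C>c$, take $p$ from item 1 of theorem \ref{thmbad}. In this case $X_{min}/N\geq 2^{-c/C}\geq 1/2$ and $K\leq 3C\log N$, so $B+e\epsilon\leq R$. Bounding $\tau$ by its tangent at $1$,
$$1-\bigl(1-S(p)/N\bigr)\ln 2\geq\tau(S(p)/N)\geq 2^{-c/C}\geq 1-(c/C)\ln 2.$$
So in either case $S(p)\geq N(1-c/C)$ and the mean energy is at most $E_0+R$.

By Markov's inequality, the event $E_u\leq E_0+(1+\eta)R$ has probability at least $\eta/(1+\eta)$. By Eq.~(\ref{count}), the nonnegative variable $N-\log W(E_u)$ has mean at most $cN/C+L$. So it is at most $\frac{1+\eta}{\eta}(cN/C+L)$ for some $u$ in that event.
\end{proof}

\begin{proof}[Proof of item 2 of theorem \ref{mainconst}]
Take $p$ and $v$ from item 2 of theorem \ref{thmbad}, and set $X_0=N\tau(S(p)/N)$. Then $B(X_0/N)^K=v\geq 1/4$, so $X_0\geq X_{min}$. This proves the claim about $p$.

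The claim about $W$ follows from convexity, as in Ref.~\onlinecite{hastings}, with some care to ensure that $E_0<E\leq F(N)$. Let $G(S)=6\epsilon+10B\,\tau(S/N)^K$, so that $F=E_0+2G$, and continue $G$ past $S=N$ along its tangent. By lemma \ref{lsi} and $K\geq 2$, $G$ is convex and increasing. Put $E'_u=\max(E_u,E_0+\Delta)$. Since $\Delta\leq 4v$ and $W(E_0)\leq 2\leq 2W(E_0+\Delta)$, we have
$$\expec[E'_u-E_0]\leq G(S(p)),\qquad\expec[\log W(E'_u)]\geq S(p)-L-1.$$

Call $u$ admissible if $E'_u-E_0\leq 2G(N)$. By Markov's inequality, this has probability at least $1/2$. Let $S_u=\log W(E'_u)+2L+2$ for admissible $u$, and $S_u=N$ otherwise. Then $\expec[S_u]\geq S(p)$, so Jensen's inequality gives $\expec[E'_u-E_0]\leq\expec[G(S_u)]$. Hence some $u$ has $E'_u-E_0\leq G(S_u)$, and such a $u$ must be admissible. For $E=E'_u$ we thus have $E_0<E\leq F(\min(S_u,N))$, and so $F^{-1}(E)\leq\log W(E)+2L+2$.
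\end{proof}

\section{Discussion}
Three changes account for the brevity of the proof. First, we split cases on $\langle V\rangle$ in the low eigenvectors, whereas Refs.~\onlinecite{hastings,weaker} split on the spectrum of $H_1$ with the ground states of $H_Z$ projected out. This removes the Green's function estimates for the gap, the energy shift, and the norm. Second, a lower bound on a nonnegative eigenvector needs only the finite inequality (\ref{iterate}), so no question of convergence arises. Third, the scalar inequality (\ref{scalar}) makes it unnecessary to confine a state to a window of eigenvalues of $X$.

The first change also explains why the hypothesis $K>\beta$ disappears. In Ref.~\onlinecite{hastings} it is used to argue that $\langle 0|V^2|0\rangle$ is small, and that quantity never enters our proof. The condition $K\geq 3$ is needed only for the convexity of $G$.

We used the degeneracy assumption in Eq.~(\ref{Delta}), in lemma \ref{gap}, and in bounding $W(E_0)$ in the last proof. We have not tried to recover the extension to many ground states in Ref.~\onlinecite{weaker}. Lemma \ref{tilt}, however, uses neither that assumption nor the equality of the degrees of the terms: its proof works whenever all degrees are at most $D$. It may therefore be useful for problems such as MAX-3-SAT, where Eq.~(\ref{flip}) would need a replacement.

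\end{document}
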